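# When Can Counterfactual Fairness on Principal Strata Be Falsified? An Exact Threshold for Every Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic decisions are increasingly audited for discrimination, and an audit is useful only if some decision could fail it. Counterfactual fairness based on principal stratification protects the people whose outcome is unaffected by the protected attribute. We ask how concentrated the outcome must be before any binary decision can be shown to be unfair in this sense. We find the exact threshold for every number $k$ of protected groups:
$$
\alpha_k=\Big(n+\frac{1}{2^n+1-k}\Big)^{-1},\qquad n=\lceil\log_2k\rceil .
$$
If no outcome value has probability above $\alpha_k$ in any group, then every decision is compatible with fairness, even at the individual level. Above $\alpha_k$, some data refute even the weakest, pooled definition. In particular, an outcome with $m$ equally likely levels needs exactly $2^{m-1}+1$ groups. With unlimited groups, the boundary is the geometric distribution with ratio $1/2$. We also show that, for $m$ equally likely levels, reversing a random fraction $2^{-m}$ of the decisions makes any decision unfalsifiable. For binary responses, these results give a sharp quantitative form of Pearl's conjecture on the non-testability of instruments.

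## 1 INTRODUCTION

Causal definitions of fairness ask how a decision would change if a person's protected attribute were different [Kusner et al., 2017]. Sometimes the attribute also changes the outcome that the decision is meant to anticipate. The manuscript *Counterfactual Fairness Using Principal Stratification* [CFPS] addresses this with principal strata [Frangakis and Rubin, 2002]: it requires equal treatment only among people whose outcome would stay the same. Li et al. [2025] develop the same idea. The strata are unobserved, so an auditor proceeds by checking whether any fair population could have produced the data.

CFPS works with two groups and a binary outcome. Its insurer records whether a customer lives past 65, and its experiment records whether a student is in the top third. It offers a pooled definition for richer outcomes and leaves their analysis open. Suppose that the insurer records the decile of lifetime instead. With two groups, it can argue that changing the attribute would move every customer to another decile, so nobody is protected. With eleven groups this argument fails, because every customer falls in the same decile under at least two attributes. Can an auditor now find the insurer unfair?

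We show that the answer is no. If the deciles are equally likely in each group, no binary decision can be refuted until there are 513 groups. More generally, we determine for every $k$ the largest bound on the outcome probabilities under which falsification is impossible. We then treat an unlimited number of groups and draw the consequences for post-processing.

The closest statistical work concerns instrumental variables. The individual-level definition is the instrumental variable model, with the attribute as instrument and the outcome as treatment. Kwon and Roth [2024] use this link for mediation, and Bhadane et al. [2025] use it for fairness. Pearl [1995], Bonet [2001], and Kédagni and Mourifié [2020] derive testable inequalities. Song et al. [2024] reduce compatibility of a given categorical distribution to a linear feasibility problem, which is our starting point. Pearl conjectured that a continuous treatment leaves nothing to test. Bonet [2001] studies this as the number of treatment levels grows, and Gunsilius [2021] treats the case without atoms.

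For the individual-level definition, these works give $\alpha_2=1/2$, since Pearl's inequality is then sufficient [Bhadane et al., 2025]. Bonet's five-term inequality gives $\alpha_3\le 2/5$. To our knowledge, the threshold was not known for any $k\ge3$. Moreover, instrumental inequalities need not hold under the pooled definition, as Section 2 shows.

The closest combinatorial work concerns list coloring. Suppose that each group receives a constant decision and has an outcome that is uniform on a list. The list packing theorem of Cambie et al. [2024] for bipartite graphs then gives compatibility for lists of length $(1+o(1))\log_2k$, which is asymptotically sharp by Erdős et al. [1980]. The logarithmic scale is thus already visible in that special case. Our threshold is exact, and it covers arbitrary decisions and outcome distributions.

## 2 FAIRNESS ON PRINCIPAL STRATA WITH SEVERAL GROUPS

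Let the protected attribute $A$ take $k\ge2$ values, called groups. Let $Y$ be a real-valued outcome and $S\in\{0,1\}$ a decision, with potential values $Y(a)$ and $S(a)$. We apply the two definitions of CFPS to each pair of groups. As in its linear programs, a stratum of probability zero imposes no constraint.

**Definition 1 (Stratum-wise fairness)** *For all groups $a,b$ and all Borel sets $E$,*
$$
\mathrm{pr}\{S(a)=1,\ Y(a)=Y(b)\in E\}=\mathrm{pr}\{S(b)=1,\ Y(a)=Y(b)\in E\}.
$$

**Definition 2 (Pooled fairness)** *For all groups $a,b$,*
$$
\mathrm{pr}\{S(a)=1,\ Y(a)=Y(b)\}=\mathrm{pr}\{S(b)=1,\ Y(a)=Y(b)\}.
$$

We also use an individual-level version, in the spirit of Li et al. [2025].

**Definition 3 (Individual-level fairness)** *Almost surely, $S(a)=S(b)$ whenever $Y(a)=Y(b)$.*

Definition 3 implies Definition 1, which implies Definition 2. Definition 3 says that each person has a rule $R$ from outcomes to decisions, with $S(a)=R(Y(a))$ for all $a$.

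The definitions can be distinguished by data. The population in Table 1 satisfies Definition 2, and it has
$$
\mathrm{pr}\{S(1)=Y(1)\}+\mathrm{pr}\{S(2)=0\}+\mathrm{pr}\{Y(3)=0,S(3)=1\}=7/3 .
$$
Under Definition 3 this sum is at most $2$, because the last two events force $R(0)=1$ and $R(1)=0$, which excludes the first. This is Bonet's inequality. Refuting Definition 2 therefore needs a separate argument.

Table 1: A population with three equally likely types. Each entry is $(Y(a),S(a))$.

| Type | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|
| I | (1, 1) | (1, 0) | (0, 1) |
| II | (0, 0) | (0, 1) | (0, 1) |
| III | (1, 1) | (0, 0) | (1, 0) |

## 3 EVALUATION AND POST-PROCESSING

### 3.1 THE EXACT THRESHOLD

We adopt the unconfoundedness assumption of CFPS. If it holds only given covariates, our results apply within each covariate level. All proofs are in the supplementary material.

**Assumption 1** *Every group has positive probability, and $A$ is independent of the collection of all potential values.*

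Let $P_a$ be the distribution of $(Y,S)$ given $A=a$. Assumption 1 identifies $P_a$ with the distribution of $(Y(a),S(a))$ and leaves the dependence across groups free. We call the data $(P_a)$ *compatible* with a definition if some joint distribution with these marginals satisfies it. Otherwise, the data *falsify* it. On compatible data, no valid test has power above its level, whatever the sample size.

Write
$$
n=\lceil\log_2k\rceil,\qquad j=2^n+1-k,\qquad \alpha_k=\frac{j}{nj+1}.
$$
Note that $1\le j\le2^{n-1}$ and $1/(n+1)\le\alpha_k<1/n$.

**Theorem 1** *Under Assumption 1, the following hold for every $k\ge2$.*

*(a) If $\mathrm{pr}(Y=y\mid A=a)\le\alpha_k$ for all $a$ and $y$, then the data are compatible with Definition 3.*

*(b) For every $\beta\in(\alpha_k,1/n]$, there are data with $k$ groups that falsify Definition 2, in which $Y$ is independent of $A$ and $\max_y\mathrm{pr}(Y=y)=\beta$.*

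Part (a) concerns the strongest definition and part (b) the weakest. Hence $\alpha_k$ is the threshold for every notion between them. This includes Definition 1 and its variant that conditions on the whole vector of potential outcomes. Table 2 lists some values.

Table 2: The threshold $\alpha_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 16 | 100 | 512 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha_k$ | 1/2 | 2/5 | 1/3 | 4/13 | 3/10 | 2/7 | 1/4 | 1/5 | 29/204 | 1/10 |

**Corollary 1** *Suppose that $Y$ is uniform on $\{1,\dots,m\}$ in every group, with $m\ge2$. For each of Definitions 1–3, there is a decision whose data falsify it if and only if $k\ge2^{m-1}+1$.*

The proof of part (a) turns each group into a Boolean clause and each person's rule into a truth assignment. A union bound of the kind used by Erdős [1963] supplies one satisfying assignment. The main work is to find a distribution over such assignments that reproduces all $k$ observed distributions exactly.

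### 3.2 EVALUATION WITH AN UNLIMITED NUMBER OF GROUPS

An auditor can create more groups by intersecting attributes. Since $\alpha_k\to0$, one might expect every discrete outcome to allow falsification eventually. The next theorem identifies the outcome distributions that do.

**Theorem 2** *Under Assumption 1, the following hold.*

*(a) Suppose that, in every group and for every $t\ge1$, any $t$ outcome values have total probability at most $1-2^{-t}$. Then the data are compatible with Definition 3, whatever the number of groups.*

*(b) Suppose that a distribution $\pi$ gives probability above $1-2^{-t}$ to some $t$ values. Then there are data with $2^t$ groups, each with outcome distribution $\pi$, that falsify Definition 2.*

The boundary is the distribution $(1/2,1/4,1/8,\dots)$. With this outcome, half of every group shares a single value, yet no decision can ever be shown to be unfair.

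### 3.3 POST-PROCESSING AND POWER

The post-processing method of CFPS forces the decision to equal $b$ with probability $\varepsilon_{ab}$ in group $a$. These probabilities are fitted so that the data become compatible with fairness. For a dispersed outcome, one small constant works for all data. Setting every $\varepsilon_{ab}=\varepsilon\le1/2$ amounts to reversing each decision independently with probability $\varepsilon$. Call the result $S'$.

**Theorem 3** *Under Assumption 1, suppose that $\mathrm{pr}(Y=y\mid A=a)\le1/m$ for all $a$ and $y$, where $m$ is a positive integer.*

*(a) If $2^{-m}\le\varepsilon\le1/2$, then the data for $S'$ are compatible with Definition 3, whatever the decision $S$ and the number of groups.*

*(b) There is an example with $2^m$ groups in which the data for $S'$ falsify Definition 3 for all $\varepsilon<2^{-m}$, and falsify Definition 2 for all $\varepsilon<3^{-m}/2$.*

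Reversal multiplies every true contrast in Definitions 1 and 2 by $1-2\varepsilon$. It can therefore remove all evidence of unfairness while leaving the unfairness almost unchanged. It also gives a bound on the power of audits of the original decision.

**Corollary 2** *Consider any level-$\gamma$ test of one of Definitions 1–3, based on $N$ independent observations of $(A,Y,S)$. Against any data satisfying the hypothesis of Theorem 3, its power is at most $\gamma(1-2^{-m})^{-N}$.*

## 4 NUMERICAL EXAMPLES

**Terciles** Let $Y$ be uniform on $\{1,2,3\}$ in each group. With four groups, every decision is compatible with fairness. Now take five groups, each named after the set of outcomes at which it receives $S=1$:
$$
\emptyset,\quad\{1\},\quad\{1,2\},\quad\{1,3\},\quad\{1,2,3\}.
$$
For two nested sets, Definition 2 forbids a common potential outcome in their difference. Consider a person with $Y(\emptyset)=1$. Then $Y(\{1\})$ is $2$ or $3$, say $2$ by symmetry. This forces $Y(\{1,2\})=3$, and no value remains for $Y(\{1,2,3\})$. A third of the population has $Y(\emptyset)=1$, so Definition 2 is falsified.

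**Student performance** The three binary attributes in the experiment of CFPS form eight intersectional groups. Suppose that the top-third indicator were replaced by the grade itself. No classifier could then be found unfair unless a single grade had probability above $1/4$ in some group. For one attribute at a time, the requirement is $1/2$.

**Life insurance** Suppose that no lifetime category has probability above $1/20$ in any group. Falsification then needs at least $524{,}289$ groups. Reversing one decision in a million prevents it for any number of groups. Even without reversal, a $5\%$ test based on $100{,}000$ customers has power below $5.6\%$.

## 5 CONCLUSION

We have found the exact concentration of the outcome below which fairness on principal strata cannot be falsified. The condition involves only the attribute and the outcome, so it can be checked before any decision is examined. When it holds, passing an audit says nothing about the decision. An informative audit then needs a coarser outcome, covariates that make the outcome more predictable, or assumptions beyond unconfoundedness.

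Two questions remain open. We considered only binary decisions. Also, the reversal probability $2^{-m}$ is proved optimal only for Definition 3. For Definitions 1 and 2, we have placed the optimal value between $3^{-m}/2$ and $2^{-m}$.

## References

S. Bhadane, J. M. Mooij, P. Boeken, and O. Zoeter. Revisiting the Berkeley admissions data: Statistical tests for causal hypotheses. arXiv:2502.10161, 2025.

B. Bonet. Instrumentality tests revisited. In *Uncertainty in Artificial Intelligence*, 2001.

S. Cambie, W. Cames van Batenburg, E. Davies, and R. J. Kang. Packing list-colorings. *Random Structures & Algorithms*, 64(1), 2024.

[CFPS] *Counterfactual Fairness Using Principal Stratification*. Manuscript.

P. Erdős. On a combinatorial problem. *Nordisk Matematisk Tidskrift*, 11:5–10, 1963.

P. Erdős, A. L. Rubin, and H. Taylor. Choosability in graphs. *Congressus Numerantium*, 26:125–157, 1980.

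C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58(1):21–29, 2002.

F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 108(4), 2021.

D. Kédagni and I. Mourifié. Generalized instrumental inequalities: Testing the instrumental variable independence assumption. *Biometrika*, 107(3), 2020.

M. J. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *Advances in Neural Information Processing Systems*, 2017.

S. Kwon and J. Roth. Testing mechanisms. arXiv:2404.11739, 2024.

H. Li, Z. Tang, Z. Jiang, Z. Fang, Y. Liu, Z. Geng, and K. Zhang. Fairness on principal stratum: A new perspective on counterfactual fairness. In *International Conference on Machine Learning*, PMLR 267:35909–35921, 2025.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, pages 435–443, 1995.

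Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

## SUPPLEMENTARY MATERIAL

### A RULES AND COUPLINGS

We use the finite form of Strassen's theorem [1965]. Let $q$ and $w$ be distributions on two finite sets joined by a relation. They have a coupling supported on the relation if and only if $w(T)\le q(\text{neighbors of }T)$ for every subset $T$ of the second set.

Let $\mathcal Y$ be a finite set of outcomes. A *cell* is a pair $(y,s)\in\mathcal Y\times\{0,1\}$. A *rule* is a map $r:\mathcal Y\to\{0,1\}$, and it *agrees* with $(y,s)$ if $r(y)=s$. For a set $T$ of cells, let $F_T$ be the set of rules that agree with no cell of $T$. The next lemma is the sufficiency part of Theorem 1 of Song et al. [2024] for a binary response.

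**Lemma 1** *Suppose that a distribution $q$ on rules satisfies*
$$
q(F_T)\le1-P_a(T) \tag{1}
$$
*for every $a$ and every subset $T$ of the support of $P_a$. Then the data are compatible with Definition 3.*

*Proof.* For each $a$, Strassen's theorem couples $R\sim q$ with a cell $(Y(a),S(a))\sim P_a$ with which $R$ agrees. Draw $R$ once, and draw the $k$ cells independently given $R$. Then $S(a)=R(Y(a))$ for all $a$. ∎

### B PROOF OF THEOREM 1(a)

Put $M=nj+1$ and $\alpha=\alpha_k=j/M$. A *clause* is a distribution on $n+1$ cells with distinct outcome values, in which $n$ *heavy* cells have probability $\alpha$ and one *light* cell has probability $1/M$. When $j=1$, the light cell is chosen arbitrarily.

#### B.1 Reduction to clauses

We may assume that $Y$ takes finitely many values. Indeed, cut the real line at finitely many quantiles of each group, and treat each cut point as a separate piece. With enough cuts, every piece has probability at most $\alpha$ in every group. Given a coupling that satisfies Definition 3 for the coarsened outcome, draw $Y(a)$ from its $P_a$-conditional distribution given its piece and $S(a)$. Equal outcomes lie in the same piece, so Definition 3 still holds.

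Each vertex of the polytope $\{p:0\le p_y\le\alpha,\ \sum_yp_y=1\}$ has at most one coordinate strictly between $0$ and $\alpha$. Its nonzero coordinates are therefore $n$ copies of $\alpha$ and one of $1/M$. Also, the conditional distribution of $S$ given $Y$ is a mixture of deterministic maps. Hence each $P_a$ is a mixture of clauses.

Choose a clause from this mixture independently for each group. Since Definition 3 is preserved under mixtures, Theorem 1(a) follows from Lemma 1 and the next result.

**Lemma 2** *If $P_1,\dots,P_k$ are clauses, then some $q$ satisfies (1).*

#### B.2 Volume estimates

Let $C_a$ be the support of $P_a$. Define the *volume* $|E|$ of a set of rules to be $2^{n+1}$ times its uniform probability. Densities are taken with respect to volume, and $U_E$ is the uniform distribution on $E$.

Throughout, $T$ is a subset of some $C_a$ with $t$ elements. Thus $|F_T|=2^{n+1-t}$, $|F_{C_a}|=1$ and $F_{C_a}\subseteq F_T$. Let $\Omega$ be the complement of $\bigcup_aF_{C_a}$. Since $k=2^n+1-j$,
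$$
|\Omega|\ge2^n+j-1, \tag{2}
$$
$$
|\Omega\cap F_T|\le2^{n+1-t}-1, \tag{3}
$$
$$
|\Omega\setminus F_T|\ge2^n+j-2^{n+1-t}. \tag{4}
$$
For (4), note that only the other $k-1$ clauses remove rules outside $F_T$.

Every $q$ below is supported on $\Omega$, which gives (1) for $t=n+1$. The case $t=0$ is trivial. For $1\le t\le n$, inequality (1) follows from
$$
q(F_T)\le1-t\alpha=\frac{(n-t)j+1}{M}. \tag{5}
$$

Call $q$ *flat* if it is supported on $\Omega$ and has density at most $1/M$. By (3), a flat distribution satisfies (5) for $t=n$. If $j\ge2$, it also satisfies (5) for $t=n-1$.

For a cell $(y,s)$ of some clause, write $L=\{r:r(y)=s\}$. Call the cell *scarce* if $U_\Omega(L)<\alpha$. If no cell is scarce, then $U_\Omega$ satisfies (5) for $t=1$. In any case, (4) with $t=1$ gives
$$
|\Omega\cap L|\ge j. \tag{6}
$$

#### B.3 Proof of Lemma 2

**Case 1: $|\Omega|<M$.** By (2), $(n-1)j>2^n-2$. Since $j\le2^{n-1}$, this forces $n\ge3$. We use the inequality $2^u-2\ge u(u-1)$, valid for all positive integers $u$. With $u=n$ it gives $j>n$.

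Let $H\subseteq\Omega$ be the set of rules that agree with a heavy cell of every clause. Then $|H|\ge2^{n+1}-2k=2j-2>0$. Give $q$ density $1/M$ on $\Omega\setminus H$, and spread the remaining mass uniformly over $H$. Since $|\Omega|<M$, the density of $q$ lies between $1/M$ and $1/(2j-2)$ throughout $\Omega$.

For $t=n$ we check (1) directly. If $T$ consists of the heavy cells, then $F_T$ misses $H$, so (3) gives $q(F_T)\le1/M=1-P_a(T)$. Otherwise $1-P_a(T)=\alpha$, and (3) gives
$$
q(F_T)\le\frac1{2j-2}\le\frac1{2n}\le\alpha .
$$

Now let $1\le t\le n-1$. If
$$
(t-1)j\le2^n-2^{n+1-t}, \tag{7}
$$
then (4) gives $1-q(F_T)\ge|\Omega\setminus F_T|/M\ge tj/M$, which is (5). Condition (7) always holds for $t=1$ and $t=2$.

If (7) fails, then $t\ge3$ and
$$
(t-1)j>2^{n-t}(2^t-2)\ge2^{n-t}\,t(t-1).
$$
Hence $j-1\ge t2^{n-t}$, and (3) gives
$$
q(F_T)\le\frac{2^{n+1-t}-1}{t\,2^{n+1-t}}.
$$
For $t=n-1$, this equals $3/(4t)\le1/(t+1)=1-t/n$. For $t\le n-2$, it is at most $1/t\le2/(t+2)\le1-t/n$. Since $\alpha<1/n$, (5) follows.

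**Case 2: $|\Omega|\ge M$ and $k\ge8$.** Here $\alpha\le1/4$ and $n\ge3$. Moreover, $n\ge4$ if $j\ge2$. The function
$$
t\mapsto\frac{2^{n+1-t}-1}{|\Omega|}+t\alpha
$$
is convex. It is at most $1$ at $t=2$ because $|\Omega|\ge2^n$, and at $t=n$ because $|\Omega|\ge M$. By (3), $U_\Omega$ therefore satisfies (5) for $2\le t\le n$. If no cell is scarce, take $q=U_\Omega$.

Otherwise, fix one scarce cell $(y,s)$ with its set $L$, and take
$$
q=\alpha\,U_{\Omega\cap L}+(1-\alpha)\,U_{\Omega\setminus L}.
$$
On $L$, the density is at most $\alpha/j=1/M$ by (6). Outside $L$, scarcity gives $q\le U_\Omega$. Thus $q$ is flat, which settles $t=n$. For $1\le t\le n-1$ there are three possibilities.

- If $(y,1-s)\in T$, then $F_T\subseteq L$, so $q(F_T)\le\alpha\le1-t\alpha$.
- If $(y,s)\in T$, then $F_T$ misses $L$. For $t=1$ we have $q(F_T)=1-\alpha$. For $t\ge2$ we have $q(F_T)\le U_\Omega(F_T)\le1-t\alpha$.
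- If $T$ does not involve $y$, then $|F_T\setminus L|=2^{n-t}$, so $q(F_T)\le\alpha+2^{n-t}/|\Omega|\le\alpha+2^{-t}$.

In the last situation it suffices that $h(t)=(t+1)\alpha+2^{-t}\le1$. The function $h$ is convex and $h(1)\le1$, so we check the other endpoint. If $j=1$, then
$$
h(n-1)=\frac n{n+1}+2^{1-n}\le1,
$$
because $n\ge3$. If $j\ge2$, flatness already settles $t=n-1$, and
$$
h(n-2)\le\frac{n-1}n+2^{2-n}\le1,
$$
because $n\ge4$.

**Case 3: $|\Omega|\ge M$ and $k\le7$.** Here either $n\le2$, or $n=3$ and $j\ge2$. A flat distribution therefore satisfies (5) for $2\le t\le n$. If no cell is scarce, take $q=U_\Omega$.

Otherwise, fix a scarce cell $(y,s)$ with its set $L$, and put $b=\sum_a|F_{C_a}\setminus L|$. Each term is $0$, $1/2$ or $1$, and a clause containing $(y,s)$ contributes $1$. Hence
$$
b\ge1,\qquad|\Omega\setminus L|\le2^n-1,\qquad|\Omega\cap L|\ge2^n-(k-b)=j-1+b.
$$
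Scarcity says that $(M-j)|\Omega\cap L|<j|\Omega\setminus L|$, so
$$
(M-j)(j-1+b)<j(2^n-1). \tag{8}
$$
In particular, $M-j<2^n-1$. For $k=2,\dots,7$, the pairs $(M-j,\,2^n-1)$ are
$$
(1,1),\ (3,3),\ (2,3),\ (9,7),\ (7,7),\ (5,7).
$$
Thus $k=4$ or $k=7$. For $k=4$, (8) reads $2b<3$, so $b=1$. For $k=7$, it reads $5(1+b)<14$, so $b\le3/2$. In both cases $2^n-2b\ge M-j$ and $\alpha\le1/3$.

Let $\sigma$ reverse a rule at every outcome value except $y$. It preserves volume and the set $L$. The set
$$
\Omega'=\{r\notin L: r\in\Omega,\ \sigma r\in\Omega\}
$$
is $\sigma$-invariant, and $|\Omega'|\ge2^n-2b\ge M-j$. Together with (6), this shows that
$$
q=\alpha\,U_{\Omega\cap L}+(1-\alpha)\,U_{\Omega'}
$$
is flat. A rule drawn from $q$ agrees with $(y,s)$ with probability $\alpha$, and with $(y,1-s)$ with probability $1-\alpha\ge\alpha$. By the symmetry of $\Omega'$, it agrees with any other cell with probability at least $(1-\alpha)/2\ge\alpha$. This proves (5) for $t=1$. ∎

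### C PROOFS OF THEOREM 1(b) AND COROLLARY 1

Let $\mathcal G$ be a finite family of finite sets of outcomes, with $\emptyset\in\mathcal G$. The *set design* on $\mathcal G$ has one group for each $B\in\mathcal G$, with decision $S=\mathbf 1\{Y\in B\}$.

For $B\subsetneq B'$ in $\mathcal G$, call the event $Y(B)=Y(B')\in B'\setminus B$ a *clash*. In a set design,
$$
\{S(B')-S(B)\}\,\mathbf 1\{Y(B)=Y(B')\}=\mathbf 1\{B\text{ and }B'\text{ clash}\} \tag{9}
$$
almost surely. Under Definition 2, every clash therefore has probability zero.

For each person, define a chain by
$$
B_0=\emptyset,\qquad B_{i+1}=B_i\cup\{Y(B_i)\}\quad\text{as long as }B_i\in\mathcal G .
$$
This imitates the classical iteration for the least fixed point of a monotone map.

**Lemma 3** *If a person has no clash, the chain gains one element at each step and eventually leaves $\mathcal G$.*

*Proof.* Suppose that $Y(B_i)\in B_i$. Take the least $h$ with $Y(B_h)=Y(B_i)$. Then $h<i$, and minimality gives $Y(B_h)\notin B_h$. Thus $B_h$ and $B_i$ clash. Without clashes the chain is strictly increasing, so it cannot stay in a finite family. ∎

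*Proof of Theorem 1(b).* Let $\mathcal U$ consist of the $2^{n-1}$ subsets of $\{1,\dots,n\}$ that contain $1$. Order them by size, and let $\mathcal D$ consist of the first $j$. Any member of $\mathcal U$ contained in a member of $\mathcal D$ is then in $\mathcal D$. Take the set design on
$$
\mathcal G=\{\emptyset\}\cup\mathcal U\cup\{B\cup\{n+1\}:B\in\mathcal U\setminus\mathcal D\}.
$$
It has $1+2^n-j=k$ groups. In every group, give probability $\beta$ to each of the outcomes $1,\dots,n$, and probability $1-n\beta<\beta$ to the outcome $n+1$.

Suppose that Definition 2 holds, and consider a person with no clash and $Y(\emptyset)=1$. Then $B_1=\{1\}\in\mathcal G$, and by Lemma 3 the chain leaves $\mathcal G$ at a set $B\cup\{n+1\}$ with $B\in\mathcal D$. The preceding set cannot contain $n+1$: it would then be $B'\cup\{n+1\}$ with $B'\in\mathcal D$, which is already outside $\mathcal G$. So the preceding set is $B$, and $Y(B)=n+1$. It follows that
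$$
\beta=\mathrm{pr}\{Y(\emptyset)=1\}\le\sum_{B\in\mathcal D}\mathrm{pr}\{Y(B)=n+1\}=j(1-n\beta).
$$
This says that $\beta\le\alpha_k$, a contradiction. ∎

*Proof of Corollary 1.* If $k\le2^{m-1}$, then $\alpha_k\ge1/(n+1)\ge1/m$, and Theorem 1(a) applies. If $k=2^{m-1}+1$, then $n=m$, and the construction above with $\beta=1/m$ has a uniform outcome. Adding further groups cannot restore compatibility. ∎

### D PROOFS OF THEOREMS 2 AND 3 AND COROLLARY 2

**Lemma 4** *Suppose that $P_a(T)\le1-2^{-t}$ for every $a$, every $t$, and every set $T$ of $t$ cells with distinct outcome values. Then the data are compatible with Definition 3.*

*Proof.* Let $\mathcal Y_0$ be the countable set of outcomes that have positive probability in some group. Let $R(y)$, $y\in\mathcal Y_0$, be independent fair bits. For any $t$ cells over $\mathcal Y_0$, the probability that $R$ agrees with at least one is $1-2^{-t}$ if their outcome values are distinct, and $1$ otherwise.

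Fix $a$ and a finite subset of $\mathcal Y_0$. Merge all cells with outcomes outside this subset into one symbol, related to every rule. Strassen's condition holds. The resulting coupling gives, for each retained cell $c$, a function $f_c(R)\ge0$ such that
$$
f_c=0\ \text{ where $R$ disagrees with $c$},\qquad\mathbb E f_c=P_a(c),\qquad\sum_cf_c\le1 .
$$
Let the finite subset increase to $\mathcal Y_0$. Along a diagonal subsequence, each $f_c$ converges weakly in $L^2$. Nonnegativity, the first two properties, and the bound on each finite partial sum pass to the limit. We thus obtain such functions for all cells over $\mathcal Y_0$.

Given $R$, proceed independently for each group. Set $(Y(a),S(a))=c$ with probability $f_c(R)$. With the remaining probability, draw afresh from $P_a(\cdot\mid Y\notin\mathcal Y_0)$. The marginal is $P_a$. A fresh outcome has no atoms, so it almost surely equals no other potential outcome. All other draws satisfy $S(a)=R(Y(a))$. ∎

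*Proof of Theorem 2.* Part (a) follows from Lemma 4. For (b), let $V$ be the set of $t$ values, and take the set design on all subsets of $V$. Under Definition 2, Lemma 3 shows that almost surely $Y(B)\notin V$ for some $B$. Hence $1\le2^t\{1-\pi(V)\}$, contrary to the hypothesis. ∎

*Proof of Theorem 3.* (a) Since $\varepsilon\le1/2$, each cell $(y,s)$ has probability at most $(1-\varepsilon)\,\mathrm{pr}(Y=y\mid A=a)$ after reversal. Any $t$ cells with distinct outcome values therefore have total probability at most
$$
(1-2^{-m})\min(1,t/m)\le1-2^{-t}.
$$
For $t\le m$, the inequality follows from the concavity of $1-2^{-t}$. For $t>m$, it is immediate. Lemma 4 applies.

(b) Take the set design on all subsets of $\{1,\dots,m\}$, with a uniform outcome. In any coupling of the post-processed data, the event
$$
E_B=\big\{S'(B)\ne\mathbf 1\{Y(B)\in B\}\big\}
$$
has probability $\varepsilon$.

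Under Definition 3, each person has a rule $R$ with $S'(B)=R(Y(B))$ for all $B$. The event $E_B$ then occurs for $B=R^{-1}(0)$. Hence $1\le2^m\varepsilon$.

Now assume Definition 2 for $S'$. Put $S(B)=\mathbf 1\{Y(B)\in B\}$. Replacing $S$ by $S'$ changes the expectation of the left side of (9) by at most $\mathrm{pr}(E_B)+\mathrm{pr}(E_{B'})$, and makes it zero. Each clash thus has probability at most $2\varepsilon$. The chain cannot leave this family, so by Lemma 3 almost every person has a clash. There are fewer than $3^m$ pairs $B\subsetneq B'$, so $1\le2\varepsilon\,3^m$. ∎

*Proof of Corollary 2.* Let $P$ and $P'$ be the distributions of $(A,Y,S)$ and $(A,Y,S')$, with $\varepsilon=2^{-m}$. Then $P'\ge(1-\varepsilon)P$ as measures, and $P'$ belongs to the null hypothesis by Theorem 3(a). For any level-$\gamma$ test $\phi$,
$$
\mathbb E_{P^{\otimes N}}\phi\le(1-\varepsilon)^{-N}\,\mathbb E_{(P')^{\otimes N}}\phi\le\gamma(1-2^{-m})^{-N}.\qquad∎
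$$
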